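# DISCRETE COVARIATES AND EQUAL PERCENT BIAS REDUCTION IN MAHALANOBIS MATCHING WITH REPLACEMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Section 1 reviews equal percent bias reduction (EPBR) and the question, recorded in Neel's thesis, of whether it extends to discrete covariates. We study Mahalanobis matching with replacement on $d\ge2$ covariates, using the population control covariance. Section 2 computes the matched bias exactly for finite supports. Section 3 determines the finitely supported control distributions that give EPBR for every treated distribution on their support and every sample size, when ties go to the control nearest the control mean. Apart from an atom at the mean, they are the affine images of uniform distributions on balanced, distance-invariant spherical 2-designs. For $d=3$ only seven polyhedra occur. These distributions also give EPBR under random tie-breaking. Section 4 constructs doubly exponentially many binary examples, constructs examples with no symmetry, and refutes a conjecture of Neel on matching without replacement. Section 5 shows that an independent skewed binary covariate makes matching create bias, and that EPBR fails for large control samples when normal and discrete covariates are both biased.

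## 1. BACKGROUND

**1.1. Mahalanobis Matching.** Matching reduces covariate bias in an observational study by pairing each treated unit with a similar control. Let the treated units be i.i.d. from $Q$. Let the controls $Y_1,\dots,Y_N$ be an independent i.i.d. sample from a distribution $P$ on $\mathbb R^d$, $d\ge2$, with nonsingular covariance $\Sigma_c$.

Following [Nee15], we define Mahalanobis distance by $\Sigma_c$ and keep every treated unit. By affine invariance we may put $P$ in *canonical form*, with mean $0$ and covariance $I$. The distance is then Euclidean. Except in Section 4.3, each treated unit takes its nearest control with replacement, as in Lemma 3.6 and Section 4 of [Nee15].

Discrete covariates produce ties, and we consider two affinely invariant ways of breaking them. The *random rule* chooses uniformly among the nearest controls. The *central rule* first keeps those nearest controls that are closest to the control mean, and then chooses uniformly.

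Write $m_N(x)$ for the expected match of a treated unit at $x$. The initial bias is $E_QX$. The matched bias is $E_Q[X-m_N(X)]$, whatever the number of treated units.

**1.2. Equal Percent Bias Reduction.**

**Definition 1.** The matching is *EPBR at* $(Q,N)$ if the matched bias is a scalar multiple of the initial bias. A distribution $P$ with finite support $S$ is *universally EPBR* if this holds for every $Q$ on $S$ and every $N\ge1$.

When EPBR fails, some linear outcome that was unbiased before matching is biased afterwards. Rubin [Rub76] introduced the property and proved it in several cases, including exchangeable treated and control distributions. Rubin and Thomas [RT92] proved it for proportional ellipsoidal distributions, and Rubin and Stuart [RS06] for discriminant mixtures of these. Each of these arguments uses a symmetry shared by $P$ and $Q$. When additional discrete covariates are present, the last two papers reduce the problem to a subspace but do not obtain EPBR.

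Kallus [Kal20] generalizes EPBR to nonlinear outcomes in connection with kernel methods. The large-sample results of [AI06], [GR23] and [Jin26] mainly concern the size of the matched bias, whereas EPBR concerns its direction.

Neel's thesis [Nee15] begins from Rubin's question of whether EPBR extends to discrete covariates. Its simulations, run without replacement, suggest that it does not. Its Problem 5 asks for an explanation, possibly a combinatorial one. Its Problem 1 conjectures that the matched bias for binary covariates is determined by means, covariances and sample sizes.

**1.3. Balanced Configurations.** Our answer uses a notion from the study of particles in equilibrium on a sphere.

**Definition 2.** Let $C$ be a finite subset of a sphere centered at $0$, and put $C(x,s)=\{y\in C:\langle x,y\rangle=s\}$. The set $C$ is *balanced* [Lee57] if the sum of $C(x,s)$ is a multiple of $x$ for all $x\in C$ and all $s$. It is *distance invariant* [DGS77] if $|C(x,s)|$ does not depend on $x\in C$.

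**Definition 3.** We call $P$ a *Leech distribution* if its canonical form is $\pi\delta_0+(1-\pi)\,\mathrm{Unif}(C)$, where $0\le\pi<1$ and $C$ is balanced and distance invariant.

Canonical form forces $C$ to have mean zero and scalar covariance, that is, to be a spherical 2-design. We will use Leech's classification in the form given in [CEKS10, Section 1].

**Theorem 1.1.** [Lee57] *If $C\subset\mathbb R^3$ is balanced, then for each $x\in C$ the stabilizer of $x$ in the isometry group of $C$ fixes only the multiples of $x$.*

Cohn, Elkies, Kumar and Schürmann [CEKS10] used strongly regular graphs to show that balanced sets in higher dimensions need not have any symmetry. We know of no earlier connection between balanced sets and matching.

**1.4. Results.**

- Every Leech distribution is universally EPBR under both tie rules. Under the central rule no other finitely supported distribution is. For any other one, EPBR fails for almost every $Q$ at all but at most $2|S|-3$ sample sizes (Theorems 2.3 and 3.1).
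- For $d=2$ the Leech distributions come from the regular polygons. For $d=3$ they come from the five Platonic solids, the cuboctahedron and the icosidodecahedron (Corollary 3.2).
- For even $d\ge6$, the number of universally EPBR distributions of $d$ binary covariates lies between $2^{2^{d/2-1}}$ and $2^{2^d}$, under either rule. Latin squares give examples with no affine symmetry (Theorems 4.1 and 4.2).
- Neel's conjecture is false. With identical means, covariances and sample sizes, matching without replacement can remove nearly all of the bias or nearly none (Theorem 4.3).
- Under the random rule, one independent skewed binary covariate makes matching create bias when $Q=P$, for every $N\ge2$. If independent blocks of normal and finitely supported covariates both carry bias, EPBR fails for all large $N$ (Theorems 5.1 and 5.2).

Under the random rule we obtain an exact criterion for universal EPBR, but we prove that it forces a Leech distribution only under an additional condition on ties. The remaining case is Problem 1 in Section 6.

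## 2. THE BIAS OF A DISCRETE MATCH

Throughout Sections 2 and 3, $P$ is in canonical form with finite support $S$.

Fix $x\in S$. Order the points $y\in S$ by $|y-x|$ under the random rule, and lexicographically by $(|y-x|,|y|)$ under the central rule. Call the resulting classes $S_0=\{x\},S_1,\dots,S_k$ the *shells* of $x$. Put

$$c_j=E(Y\mid Y\in S_j),\qquad T_j=P(S_j\cup\dots\cup S_k),\qquad T_{k+1}=0.$$

The *profile* of $x$ is the step function on $(0,1]$ given by $c(x,t)=c_j$ for $T_{j+1}<t\le T_j$.

**Lemma 2.1.** *Under either rule,*

$$m_N(x)=\int_0^1c(x,t)\,Nt^{N-1}\,dt=x-\sum_{j=1}^k(c_{j-1}-c_j)\,T_j^N. \tag{1}$$

*Proof.* The match lies in $S_j$ with probability $T_j^N-T_{j+1}^N$. The selected index depends only on the shells of the controls and on independent randomization. Hence a match in $S_j$ has conditional mean $c_j$. This gives the first equality, and summation by parts gives the second. ∎

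Next we show that EPBR for a set of treated distributions of positive measure forces

$$m_N(x)=\rho_Nx\quad\text{for all }x\in S\text{, for some constant }\rho_N. \tag{2}$$

A logistic propensity score with slope $\beta$ corresponds to the treated distribution $Q_\beta(x)\propto e^{\langle\beta,x\rangle}P(x)$.

**Lemma 2.2.** *Fix $N$ and a tie rule. If (2) holds, the matching is EPBR for every $Q$ on $S$ and removes the fraction $\rho_N$ of the bias. If (2) fails, then:*

*(a) EPBR fails for Lebesgue-almost every $Q$ on $S$.*

*(b) If every point of $S$ is a vertex of its convex hull, as for binary covariates, EPBR fails at $Q_\beta$ for almost every $\beta$.*

*Proof.* The first assertion is immediate. For the others, note that EPBR at $Q$ implies

$$F(Q):=\Big(\sum_xQ(x)\,m_N(x)\Big)\wedge\Big(\sum_xQ(x)\,x\Big)=0,$$

where $u\wedge v=uv^{\mathsf T}-vu^{\mathsf T}$ vanishes exactly when $u$ and $v$ are linearly dependent.

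(a) The map $F$ is polynomial, so if it vanishes on a set of positive measure, it vanishes for all $Q$. Point masses then give $m_N(x)=\rho(x)x$ for $x\ne0$. Two-point distributions give

$$(\rho(x)-\rho(y))\;x\wedge y=0. \tag{3}$$

Since $S$ spans $\mathbb R^d$ and $d\ge2$, two dependent nonzero points are both independent of some third point. Thus $\rho$ is constant. If $0\in S$, two-point distributions also give $m_N(0)\wedge y=0$ for all $y\in S$, so $m_N(0)=0$. This proves (2).

(b) The map $\beta\mapsto F(Q_\beta)$ is real analytic, so if it vanishes on a set of positive measure, it vanishes identically. Send $\beta$ to infinity in a direction exposing a face of the convex hull of $S$. Then $Q_\beta$ converges to $P$ conditioned on that face, and $F$ vanishes at the limit.

Vertices give $m_N(x)=\rho(x)x$. An edge $[x,y]$ contains no other point of $S$, so it gives (3). The edge lies in a supporting hyperplane, which misses the interior point $0$, so $x\wedge y\ne0$. The graph of a polytope is connected, so $\rho$ is constant and (2) holds. ∎

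**Theorem 2.3.** *Under either rule, $P$ is universally EPBR if and only if there is a real function $g$ such that*

$$c(x,t)=g(t)\,x\qquad\text{for all }x\in S,\ 0<t\le1. \tag{4}$$

*If (4) fails, then (2) holds for at most $2|S|-3$ values of $N$.*

*Proof.* By Lemma 2.2, universal EPBR means that (2) holds for every $N$. By (1), this follows from (4).

Conversely, suppose that (2) holds for every $N$. Choose $x_0\in S\setminus\{0\}$ and put $g(t)=\langle c(x_0,t),x_0\rangle/|x_0|^2$. By (1), each coordinate of $c(x,t)-g(t)x$ is orthogonal to every polynomial on $[0,1]$. It is a left-continuous step function, so it vanishes on $(0,1]$.

For the last assertion, write $b_N(x)=x-m_N(x)$. Condition (2) is equivalent to

$$b_N(x)-\frac{\langle b_N(x_0),x_0\rangle}{|x_0|^2}\,x=0\qquad(x\in S).$$

By (1), each coordinate of the left side has the form $\sum_ia_iT_i^N$, with at most $2|S|-2$ distinct positive bases. If (4) fails, one of these sums is not identically zero. A nonzero real exponential sum with $r$ terms has at most $r-1$ real zeros, by induction and Rolle's theorem. ∎

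**Corollary 2.4.** *Under either rule, a universally EPBR distribution of binary covariates is uniform on its support.*

*Proof.* Each $x\in S$ is a vertex of the convex hull, so $x\neq0$ and $c_j\ne x$ for $j\ge1$. By (4), $P(x)$ is the Lebesgue measure of $\{t:g(t)=1\}$, which does not depend on $x$. ∎

## 3. CLASSIFYING THE EPBR DISTRIBUTIONS

**3.1. The Classification.** Condition (4) does not explicitly restrict the lengths of the support points. The restriction comes from the Mahalanobis normalization $E\langle x,Y\rangle^2=|x|^2$.

**Theorem 3.1.** *Let $P$ have finite support in $\mathbb R^d$, $d\ge2$.*

*(a) A Leech distribution is universally EPBR under both rules. If it has no atom at its mean, then*

$$\rho_N=E\max(\xi_1,\dots,\xi_N),$$

*where the $\xi_i$ are independent copies of the cosine of the angle between a fixed point of $C$ and a uniform point of $C$.*

*(b) If $P$ is universally EPBR under the central rule, it is a Leech distribution.*

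*(c) The same converse holds under the random rule, provided that no two support points of different norms are equidistant from a support point.*

*Proof.* (a) Let $R$ be the radius of $C$, and fix $x\in C$. Give control $j$ the label $(|Y_j|,\langle x,Y_j\rangle)$. Both rules select the match $Y^*$ using only the labels and independent randomization.

Since $C$ is balanced, the conditional mean of $Y_j$ given its label is a multiple of $x$. Taking the inner product with $x$ identifies it as $\langle x,Y_j\rangle x/R^2$. Therefore

$$m_N(x)=\frac{E\langle x,Y^*\rangle}{R^2}\,x.$$

By distance invariance, the law of the labels does not depend on $x$, so neither does the coefficient. For $x=0$, the selection depends only on which controls equal $0$. Since $C$ has mean zero, $m_N(0)=0$. This proves (2). If $\pi=0$, the match maximizes $\langle x,Y_j\rangle$, which gives the formula for $\rho_N$.

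(b) Fix $x\in S\setminus\{0\}$. On a shell $S_j$ of $x$, both $|y-x|$ and $|y|$ are constant. Hence $\langle x,y\rangle$ is constant there, and equals $\langle x,c_j\rangle$. With $\tau$ uniform on $(0,1]$, condition (4) gives

$$\frac{\langle x,Y\rangle}{|x|^2}\ \overset{d}{=}\ g(\tau). \tag{5}$$

The second moment of the left side is $1/|x|^2$, and the right side does not involve $x$. So all points of $C=S\setminus\{0\}$ have the same norm.

The left side of (5) therefore equals $1$ exactly when $Y=x$, so all points of $C$ have the same mass. Subtracting the contribution of the atom at $0$ from (5) shows that $C$ is distance invariant. Finally, each nonempty $C(x,s)$ is a shell of $x$. By (4), its centroid is a multiple of $x$, so $C$ is balanced.

(c) Under the stated condition the two rules have the same shells, so (b) applies. ∎

**3.2. Two and Three Covariates.**

**Corollary 3.2.** *The sets $C$ of Leech distributions are exactly the vertex sets of the following, suitably scaled:*

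- *for $d=2$, the regular polygons;*
- *for $d=3$, the five Platonic solids, the cuboctahedron and the icosidodecahedron.*

*Proof.* Each listed set is one orbit of an irreducible finite orthogonal group, in which the stabilizer of a point fixes only the line through that point. It is therefore a balanced, distance-invariant 2-design.

Conversely, let $d=2$. If $x,y\in C$ and $y\ne\pm x$, balance forces the reflection of $y$ in the line through $x$ to lie in $C$. Consecutive gaps on the circle are therefore equal.

Now let $d=3$. Since $C$ spans $\mathbb R^3$, its isometry group is finite. Let $\Gamma$ be the subgroup of rotations. By Theorem 1.1, the stabilizer of $x\in C$ acts on $x^\perp$ with no nonzero fixed vector, so it contains a nontrivial rotation. Thus $C$ is a union of orbits of poles of $\Gamma$. Let $k(x)\ge2$ be the order of the stabilizer of $x$ in $\Gamma$.

By distance invariance, every point has the same number $\nu$ of neighbors at the minimal angle of $C$. Two of these neighbors subtend an angle greater than $60^\circ$ at the point, so $\nu\le5$. They are not antipodal to the point, so $k(x)$ divides $\nu$. We now go through the finite rotation groups.

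- *Cyclic.* The poles do not span $\mathbb R^3$.
- *Dihedral.* To span, $C$ must contain both poles of the main axis, and its other points lie on the equator. A pole of the main axis sees only the angles $90^\circ$ and $180^\circ$, and it sees both. The same holds at every point, so $C$ is the octahedron.
- *Tetrahedral.* The orbits are two tetrahedra, with $k=3$, and an octahedron, with $k=2$. Since $\nu\le5$, these orders cannot occur together. The union of the two tetrahedra is the cube.
- *Octahedral.* The orbits are the octahedron, cube and cuboctahedron, with $k=4,3,2$. Divisibility permits only the first and third to occur together. In their union, the points of one orbit have four neighbors at $45^\circ$ and those of the other have two, so the union is not distance invariant.
- *Icosahedral.* The orbits are the icosahedron, dodecahedron and icosidodecahedron, with $k=5,3,2$. No two of these orders can occur together. ∎

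For example, three binary covariates are universally EPBR under the central rule in exactly three cases. The controls must be uniform on four affinely independent patterns, on the six patterns left after deleting a complementary pair, or on all eight patterns.

**Corollary 3.3.** *Independent, finitely supported control covariates are universally EPBR under the central rule if and only if each takes two values with probability $1/2$.*

*Proof.* Suppose that the square of some standardized coordinate takes two values. Fixing nonzero values of the other coordinates gives two nonzero support points of different norms, contrary to Theorem 3.1. So every coordinate is $\pm1$ with mean zero. Conversely, the cube $\{\pm1\}^d$ is balanced and distance invariant by symmetry. ∎

## 4. EXAMPLES WITH BINARY COVARIATES

**4.1. A Doubly Exponential Family.** Dependent binary covariates give many more examples than independent ones. The construction below borrows Vasil'ev's device of placing an arbitrary Boolean function in a parity check [Vas62]. The verification is a distance enumerator argument of the kind developed in [Del73].

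**Theorem 4.1.** *Let $d=2n\ge6$. At least $2^{2^{n-1}}$ distributions on $\{\pm1\}^d$ are universally EPBR under both rules and have every $n-1$ coordinates independent and fair. Under either rule, at most $2^{2^d}$ distributions on $\{\pm1\}^d$ are universally EPBR.*

*Proof.* The upper bound follows from Corollary 2.4.

For the lower bound, write a point of the cube as $(u,w)$ with $u,w\in\{\pm1\}^n$. Put $v_i=u_iw_i$ and $\chi=\prod_iv_i$. For any function $\varphi:\{v:\chi=1\}\to\{\pm1\}$, let

$$C=\Big\{(u,w):\ \chi=1,\ \prod_iu_i=\varphi(v)\Big\}.$$

The $2^{2^{n-1}}$ choices of $\varphi$ give distinct sets. The indicator of $C$ is

$$f=\frac{1+\chi}4+h,\qquad h=\frac12\,\mathbf 1\{\chi=1\}\,\varphi(v)\prod_iu_i.$$

Regard these functions as multilinear polynomials. Multiplying a monomial $\prod_{i\in I}v_i$ by $\prod_iu_i$ gives $\prod_{i\in I}w_i\prod_{i\notin I}u_i$. So $h$ is homogeneous of degree $n$, and $f$ has no terms of degree $1,\dots,n-1$. This proves the independence claim. As $n\ge3$, it also shows that $\mathrm{Unif}(C)$ is in canonical form.

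For $z\in\{\pm1\}^d$, let $A_k(z)$ count the points of $C$ at Hamming distance $k$ from $z$. Evaluating $f$ at $tz$ by multilinear interpolation gives

$$2^{-d}\sum_kA_k(z)(1+t)^{d-k}(1-t)^k=\frac{1+t^d\chi(z)}4+t^nh(z).$$

The polynomials $(1+t)^{d-k}(1-t)^k$ are linearly independent, so $A_k(z)$ depends on $z$ only through $(\chi(z),h(z))$.

For $x\in C$ this pair is $(1,\tfrac12)$. Thus $A_k(x)=A_k$ is constant on $C$, which is distance invariance. If $z$ is obtained from $x\in C$ by flipping coordinate $i$, the pair is $(-1,0)$. Thus $A_k(z)=B_k$ depends on neither $x$ nor $i$.

Let $a_k$ count the points of $C$ at distance $k$ from $x$ that differ from $x$ in coordinate $i$. Then

$$B_k=A_{k-1}-a_{k-1}+a_{k+1},\qquad A_{-1}=a_{-1}=a_0=0.$$

By induction, $a_k$ does not depend on $i$. The points at distance $k$ from $x$ therefore sum to $(A_k-2a_k)x$. So $C$ is balanced, and Theorem 3.1(a) applies. ∎

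An affine map is determined by the images of $d+1$ affinely independent points. Each affine equivalence class thus contains at most $2^{d(d+1)}$ of these sets, and the number of inequivalent examples is also doubly exponential.

**4.2. EPBR Without Symmetry.** Following the idea of [CEKS10], we obtain asymmetric examples from strongly regular graphs. The graphs of Latin squares are convenient because their spherical embeddings arise from ordinary dummy coding.

**Theorem 4.2.** *Let the controls be uniform on the $q^2$ triples (row, column, symbol) of a Latin square of order $q\ge3$. Code each of the three factors by $q-1$ binary indicators. Under either rule, and for every treated distribution on these triples, matching multiplies the bias by*

$$\frac{q}{3(q-1)}\left[2\Big(1-\frac1{q^2}\Big)^N+\Big(\frac{(q-1)(q-2)}{q^2}\Big)^N\right].$$

*For a proportion of Latin squares tending to one as $q\to\infty$, the identity is the only affine map that preserves the control distribution.*

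*Proof.* Choose $e_1,\dots,e_q\in\mathbb R^{q-1}$ with $\langle e_a,e_b\rangle=q\mathbf 1\{a=b\}-1$. These vectors sum to zero. The three factors are pairwise independent, so the canonical form of the triple $(r,c,s)$ is $x=(e_r,e_c,e_s)$.

Distinct triples agree in one factor or in none. So $x$ has two shells besides itself, of sizes $3(q-1)$ and $(q-1)(q-2)$. In the row block, the first shell sums to $(q-1)e_r-e_r-e_r$. The other blocks are alike, so this shell sums to $(q-3)x$. All triples together sum to zero, so the second shell sums to $-(q-2)x$. Hence

$$c_1=\frac{q-3}{3(q-1)}\,x,\qquad c_2=-\frac{x}{q-1},\qquad T_1=1-\frac1{q^2},\qquad T_2=\frac{(q-1)(q-2)}{q^2},$$

and (1) gives the formula.

An affine symmetry is orthogonal in canonical form. It therefore preserves the graph that joins triples agreeing in one factor. Call the $q$ triples with a given row, column or symbol a *line*. A triple outside a line is adjacent to exactly two of its points. So a clique not contained in a line meets every line at most twice. Each triple lies on three lines, so such a clique has at most four points.

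For $q\ge5$, the lines are thus exactly the cliques of size $q$. Two distinct lines are disjoint exactly when they belong to the same factor. A symmetry therefore permutes the factors and relabels their levels, which makes it an autoparatopism of the square. By [MW05, Theorem 4], the proportion of Latin squares with a nontrivial autoparatopism is at most $q^{-3q^2/8+o(q^2)}$. ∎

**4.3. Two Moments Do Not Determine the Bias.** In this subsection only, we use nearest-neighbor matching *without* replacement, which is the setting of Problem 1 in [Nee15].

Let $d=2^r-1$ with $r\ge2$. Let $P_1$ be uniform on $\{\pm1\}^d$, and let $P_2$ be uniform on the $d+1$ Hadamard patterns $((-1)^{a\cdot b})_{b\ne0}$, where $a,b\in\mathbb F_2^r$. Both have mean $0$ and covariance $I$. Take $Q=\frac12\delta_{(1,\dots,1)}+\frac12P_2$, with $N_t$ treated units and $N=2(d+1)N_t$ controls. The outcome $\ell(x)=d^{-1}\sum_ix_i$ has initial bias $1/2$ against either control distribution.

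**Theorem 4.3.** *With controls from $P_2$, the matched bias of $\ell$ is at most $2(d+1)e^{-N_t/4}$ in absolute value. With controls from $P_1$, it is at least*

$$\frac12-\sqrt{\frac{2\log(2d+2)}{d}}.$$

*Proof.* Under $P_2$, the number of controls with a given pattern is binomial with mean $2N_t$. By Chernoff's bound it is less than $N_t$ with probability at most $e^{-N_t/4}$. If this happens for no pattern, every match is exact. Since $|\ell|\le1$, the first bound follows.

Under $P_1$, let $\mu$ be the expected average of $\ell$ over the $N_t$ selected controls. These controls are distinct, so for $s>0$ Jensen's inequality gives

$$e^{s\mu}\le\frac1{N_t}\sum_{j=1}^NEe^{s\ell(Y_j)}\le(2d+2)\,e^{s^2/(2d)}.$$

Optimizing over $s$ gives $\mu\le\sqrt{2\log(2d+2)/d}$. ∎

Letting $N_t\to\infty$ and then $d\to\infty$, the fraction of bias remaining tends to zero under $P_2$ and is at least $1-o(1)$ under $P_1$. Every quantity in the conjecture is the same in the two cases.

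## 5. TWO FAILURES OF EPBR

**5.1. A Skewed Binary Covariate.** Theorem 2.3 allows finitely many exceptional sample sizes. For independent binary covariates under the random rule, the only exception is $N=1$. The reason is that mismatches favor the more common value.

**Theorem 5.1.** *Suppose that one control covariate is Bernoulli$(q)$ with $0<q<1/2$, and is independent of the others, which need not be discrete. Let $Q=P$ and use the random rule. For every $N\ge2$, the expected prevalence of this covariate among the matched controls is strictly less than $q$.*

*Proof.* Condition on the other covariates of the treated unit. Let $D_j$ be its squared distance to control $j$ in those covariates. A binary mismatch adds $c=1/(q(1-q))$.

Let the $\omega_j$ be independent uniform tie-breakers, and order the pairs $L_j=(D_j,\omega_j)$ lexicographically. Write $L_j+c$ for $(D_j+c,\omega_j)$, and put

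$$s=\Pr(L_2>L_1\mid L_1),\qquad s'=\Pr(L_2>L_1+c\mid L_1).$$

Then $s\ge s'$, and $E(s-s')\ge\frac12\Pr(|D_1-D_2|<c)>0$.

Given $L_1$, a mismatched first control beats a mismatched competitor with probability $s$. It beats a correctly matched competitor with probability $s'$. Therefore

$$\Pr(\text{treated }1,\ \text{match }0)=Nq(1-q)\,E\big[((1-q)s+qs')^{N-1}\big],$$

$$\Pr(\text{treated }0,\ \text{match }1)=Nq(1-q)\,E\big[(qs+(1-q)s')^{N-1}\big].$$

The two bases differ by $(1-2q)(s-s')$, so the first probability is strictly larger. ∎

For independent binary controls, the $Q_\beta$ are exactly the nondegenerate independent binary treated distributions. Theorem 5.1 shows that (2) fails if any control prevalence differs from $1/2$. Lemma 2.2 then gives a dichotomy under the random rule, at each $N\ge2$. If every control prevalence is $1/2$, EPBR always holds. Otherwise it fails for almost every vector of treated prevalences.

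**5.2. Normal and Discrete Covariates Together.** We now take the canonical form of the conditionally normal model of [RT92].

A control is $(U,Z)$, where $U$ is standardized with finite support, and $Z\sim\mathcal N(0,I_p)$ is independent of $U$, with $p\ge1$. A treated unit is $(V,W)$, where $V$ lies in the support of $U$, and $W\sim\mathcal N(\delta,\sigma^2I_p)$ is independent of $V$, with $\sigma>0$. Write $(U^*,Z^*)$ for its match. Ties have probability zero.

For compact supports, it is known that the continuous covariates govern the order of the matched bias [AI06]. In the normal model we must also account for treated units far out in the tail.

**Theorem 5.2.** *Let $\delta\ne0$, and put $B_N=E\langle W-Z^*,\delta\rangle/|\delta|$. Then $B_N>0$, and $\Pr(U^*\ne V)=o(B_N)$ as $N\to\infty$. If also $EV\ne0$, then EPBR fails for every sufficiently large $N$.*

*Proof.* Let $A(\kappa)$ be the mean of the first coordinate of a unit vector $e\in\mathbb R^p$ drawn with density proportional to $\exp(\kappa e_1)$. Then $A(0)=0$, and $A$ is strictly increasing because its derivative is a variance.

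Condition on $W=w$, on $V$, on all the $U_j$, and on all the distances $R_j=|w-Z_j|$. These determine the selected index. Write $R$ for its value of $R_j$. The unit vector $(w-Z^*)/R$ has density proportional to $\exp(R\langle w,e\rangle)$, so its mean is $A(R|w|)\,w/|w|$.

The law of $R$ given $W=w$ depends only on $|w|$. Given $|W|=t$, the direction of $W$ has density proportional to $\exp(t\langle\delta,e\rangle/\sigma^2)$. Hence

$$B_N=E\big[R\,A(R|W|)\,A(|W||\delta|/\sigma^2)\big]>0. \tag{6}$$

Choose $\eta>0$ so that distinct values of $U$ are more than $3\eta$ apart. Let $f$ be the density of $|W|$. Let $\gamma(t)$ be the standard normal measure of a ball of radius $\eta$ whose center has norm $t$. Restricting (6) to the event $\{\min_jR_j>\eta,\ |W|\ge1\}$ gives

$$B_N\ge c\,I_N,\qquad I_N=\int_1^\infty f(t)(1-\gamma(t))^N\,dt,$$

where $c>0$ does not depend on $N$. Since $f>0$ and $\gamma(t)\to0$, we have $\theta^N=o(I_N)$ for every $0<\theta<1$.

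If $U^*\ne V$, then no control has both $U_j=V$ and $R_j\le3\eta$. Let $\alpha$ be the smallest mass of $U$. When $|W|=t\ge2\eta$, the ball of radius $3\eta$ about $W$ contains a ball of radius $\eta$ whose center has norm $t-2\eta$. So each control has both properties with probability at least $\alpha\gamma(t-2\eta)$.

We check in the Appendix that

$$\frac{\gamma(t-2\eta)}{\gamma(t-\eta)}\to\infty,\qquad\frac{f(t)}{f(t-\eta)}\to0\qquad(t\to\infty). \tag{7}$$

Given $\varepsilon>0$, choose $L\ge1+2\eta$ so that $\alpha\gamma(t-2\eta)\ge\gamma(t-\eta)$ and $f(t)\le\varepsilon f(t-\eta)$ for all $t\ge L$. Then

$$\Pr(U^*\ne V)\le\Big(1-\alpha\min_{0\le t\le L}\gamma(t)\Big)^N+\varepsilon\int_L^\infty f(t-\eta)(1-\gamma(t-\eta))^N\,dt\le o(I_N)+\varepsilon I_N.$$

This proves that $\Pr(U^*\ne V)=o(B_N)$.

Finally, EPBR would require $|E(V-U^*)|=B_N|EV|/|\delta|$. The left side is at most a constant times $\Pr(U^*\ne V)$, so for $EV\ne0$ this is impossible when $N$ is large. ∎

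## 6. FURTHER QUESTIONS

**Problem 1.** Can the condition on ties in Theorem 3.1(c) be removed? A counterexample would have to satisfy (4) and have a shell containing points of different norms.

**Problem 2.** Is the number of universally EPBR distributions of $d$ binary covariates closer to $2^{2^{d/2}}$ or to $2^{2^d}$?

**Problem 3.** How large is the departure from EPBR for a Leech distribution when $\Sigma_c$ is replaced by the sample covariance?

## 7. APPENDIX

**7.1. The Limits in Section 5.2.** Let $e$ be a unit vector, let $t\ge2\eta$, and let $\phi$ be the standard normal density. For $z$ in the ball of radius $\eta$ about $(t-\eta)e$,

$$\frac{\phi(z-\eta e)}{\phi(z)}=\exp\Big(\eta\langle z,e\rangle-\frac{\eta^2}2\Big)\ge\exp\Big(\eta(t-2\eta)-\frac{\eta^2}2\Big).$$

Multiplying by $\phi(z)$ and integrating over the ball gives the first limit in (7).

For the second limit, polar coordinates give

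$$f(t)\propto t^{p-1}\exp\Big(-\frac{t^2}{2\sigma^2}\Big)\int_{|e|=1}\exp\Big(\frac{t\langle\delta,e\rangle}{\sigma^2}\Big)\,de.$$

It follows that

$$\frac{f(t)}{f(t-\eta)}\le\Big(\frac t{t-\eta}\Big)^{p-1}\exp\Big(\frac{\eta^2+2\eta|\delta|-2\eta t}{2\sigma^2}\Big)\longrightarrow0.$$
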